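# Optimal Global Rates for Nonparametric Regression: Dependence on the Dimension and on the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be a bounded regression function of $d$ variables whose partial derivatives of order $k$ are Hölder continuous with exponent $\beta$. Let $T(\theta)$ be a fixed derivative of order $m\le k$, and put $p=k+\beta$ and $r=(p-m)/(2p+d)$. Stone (1982) showed that the optimal rate of convergence in $L^q$ is $n^{-r}$ for $q<\infty$ and $(n^{-1}\log n)^r$ for $q=\infty$, with constants depending in an unspecified way on $d$ and $q$. That dependence is studied here for a set of unit volume, under regularity conditions on the errors and the design. For $q\ge1$ and $\bar q=\min(q,d)$, an achievable rate is $\bar q^{(k-m)/2}(\bar q/\sqrt d)^\beta\{\min(q,\log n)/n\}^r$; a different factor applies when $k=1$ and $m=0$. This rate is optimal to within constants free of $d$ and $q$ when $m=k$, when $q$ is bounded, and when $q\ge d$. Otherwise it is optimal to within a power of $\log(3d/\bar q)$. For a random design of known density on the unit cube, optimal rates are also found that hold uniformly in $d$ once $n$ is at least exponential in $d$ (superexponential for the supremum norm).

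## 1. Discussion

Consider the estimation of a regression function $\theta$ on $\mathbb R^d$, or of one of its derivatives, from observations $(X_1,Y_1),\dots,(X_n,Y_n)$. The rates in Theorem 1 of Stone (1982) are the usual quantitative expression of the curse of dimensionality. Yet they leave much of the effect of the dimension undetermined. The sample size needed for a given accuracy involves the constant in the rate raised to a power of order $d$, so a factor $\sqrt d$ in that constant changes the sample size by more than any exponential in $d$.

The simplest case shows what is hidden. Let $\theta$ be Lipschitz on the unit cube. It follows from the results below that, for $1\le q\le\infty$, the optimal $L^q$ error is

$$\frac{\min(q,d)}{\sqrt d}\left\{\frac{\min(q,\log n)}{n}\right\}^{1/(2+d)}$$

to within constants that depend on neither $d$ nor $q$. Thus the constant decreases with the dimension for fixed finite $q$, increases with it for $q=\infty$, and passes linearly in $q$ from one behavior to the other. For smoother functions the power of $q$ is neither $1$ nor $p$ in general, and the boundary of the domain can change the power of $d$.

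The model is that of Stone (1982). The design points $X_i$ may be random or not, and their distribution does not involve $\theta$. Given the design, the $Y_i$ are independent and $Y_i$ has distribution $P_{X_i,\theta(X_i)}$, where $P_{x,t}$ has mean $t\in[-1,1]$.

Let $C$ be a compact set of Lebesgue measure $|C|=1$, and let $\|\cdot\|_q$ be the $L^q$ norm on $C$. Let $U\supset C$ be open, except in Theorem 2, where $U=C=[0,1]^d$. Write $[\alpha]$ for the order of a multi-index and $|x|$ for the Euclidean norm. Fix an integer $k\ge0$ and $0<\beta\le1$. Let $\Theta$ consist of the functions $\theta:\mathbb R^d\to[-1,1]$ that are $k$ times continuously differentiable on $U$ and satisfy

$$|D^\alpha\theta(x)-D^\alpha\theta(x')|\le|x-x'|^\beta,\qquad x,x'\in U,\quad[\alpha]=k.\tag{1.1}$$

Let $T(\theta)=Q\theta$, where $Q\ne0$ is a linear differential operator with constant coefficients, of order $m\le k$, in the variables $x_1,\dots,x_{d_0}$. The operator is held fixed as $d\ge d_0$ varies. Put

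$$p=k+\beta,\quad\gamma=\frac1{2p+d},\quad r=(p-m)\gamma,\quad\bar q=\min(q,d),\quad q_n=\min(q,\log n),\quad\psi_n=\Big(\frac{q_n}n\Big)^r.$$

The first two conditions concern the errors. They hold, for example, for normal errors with variance bounded above and below.

**CONDITION 1.** *The Kullback–Leibler divergence of $P_{x,t}$ from $P_{x,t'}$ is at most $K_1(t-t')^2$ whenever $|t|,|t'|\le1/K_1$.*

**CONDITION 2.** *$\int e^{|y-t|/K_2}P_{x,t}(dy)\le2$ for all $x$ and $t$.*

The third follows from Stone's design condition. It is stated so as to display its constant.

**CONDITION 3.** *For some $\lambda\in(\gamma,1/d)$, with probability tending to one, every cube of side $n^{-\lambda}$ in $U$ contains at least $K_3^{-d}n^{1-\lambda d}$ design points.*

Throughout, $c$ and $K$, with or without subscripts, are positive constants depending only on $p,Q,K_1,K_2,K_3$. Unsubscripted constants may change from line to line.

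Call the case $k=1$, $m=0$ *exceptional* and all other cases *standard*. Put $\Lambda=\min\{\bar q,\log(3d/\bar q)\}$, and define

$$\begin{aligned}\kappa&=\bar q^{(k-m)/2}(\bar q/\sqrt d)^\beta,&R&=\Lambda^{(k-m)/2}&&\text{in the standard cases},\\ \kappa&=\bar q\,\min(1,\bar q/\sqrt d)^\beta,&R&=\Lambda^\beta&&\text{in the exceptional case}.\end{aligned}$$

**THEOREM 1.** *Let Conditions 1–3 hold. There are constants $c_1,c_2$, independent of $d$, $q$, $C$ and $U$, with the following property. For each $d\ge d_0$ and $1\le q\le\infty$,*

$$\lim_n\inf_{\hat T_n}\sup_\Theta P_\theta\big(\|\hat T_n-T(\theta)\|_q\ge c_1R^{-1}\kappa\psi_n\big)=1,\tag{1.2}$$

*and there are estimators $\hat T_n$ such that*

$$\lim_n\sup_\Theta P_\theta\big(\|\hat T_n-T(\theta)\|_q\ge c_2\kappa\psi_n\big)=0.\tag{1.3}$$

*For $0<q<1$ the conclusions for $q=1$ remain valid in the $L^q$ norm, with $c_1$ depending on $q$.*

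The lower bound uses only Condition 1 and holds for every design. The factor $R$ equals one if $m=k$, and in particular if $p\le1$. It is bounded if $q$ is bounded or if $q\ge d$.

The two cases of Stone's theorem therefore take the following form, with constants free of $d$. For fixed $q<\infty$ the optimal rate is $d^{-\beta/2}n^{-r}$. For $q=\infty$ it is $d^{(p-m)/2}(n^{-1}\log n)^r$, except that the factor is $d$ when $1<p<2$ and $m=0$. When $m<k$ and $1\ll q\ll d$, the theorem determines the powers of $q$ and $d$ but leaves the logarithmic gap $R$.

In Theorem 1 the sample size tends to infinity first. The next result lets $d$ grow with $n$, and it includes the boundary of the domain.

**CONDITION 4.** *The $X_i$ are independent, with a known common density $f$ on $[0,1]^d$ satisfying $K_3^{-d}\le f\le K_3^d$.*

**THEOREM 2.** *Let $U=C=[0,1]^d$, let Conditions 1, 2 and 4 hold, and put*

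$$b_n=d^{-\beta/2}\,\bar q^{\,p-m}\,\psi_n.$$

*There are constants $c_1,c_2,K_4$ such that (1.2) and (1.3) hold with the thresholds $c_1b_n$ and $c_2b_n$ in each of the following cases. The convergence is uniform over all $d\ge d_0$ and $f$, and in (c) over all $q$, that satisfy the stated restrictions.*

*(a) $0<q<\infty$ is fixed and $n\ge K_4^d$. Here $c_1$ and $c_2$ may depend on $q$.*

*(b) $q=\infty$ and $n/\log n\ge d^{2p+d}$.*

*(c) $Q$ is homogeneous of order $k$ (as it is when $p\le1$), $1\le q\le\infty$, $n\ge K_4^d$ and $b_n\le1$.*

By (a), an exponential number of observations already gives an $L^q$ error of order $d^{-\beta/2}$, for $\theta$ and for each derivative of order at most $k$. By (b), estimation up to the boundary is harder than estimation in the interior: in the standard cases the supremum norm error is larger by the factor $d^{(k-m)/2}$.

Randomness of the design is essential in Theorem 2. Let $p\le1$ and fix any $n$ design points. The two functions $\pm\min\{1,\operatorname{dist}(x,\text{design})^p\}$ belong to $\Theta$ and cannot be distinguished. Comparing volumes shows that they differ by at least $c\min(1,\sqrt d\,n^{-1/d})^p$ on half of the cube. At $n\approx K_4^d$ this is of order one.

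Several earlier results bear on these constants. Exact supremum norm constants were found by Korostelev (1993) and Donoho (1994) for $d=1$, and by Bertin (2004) for anisotropic classes with exponents at most one. Young (2026) found the exact constant as $d\to\infty$, of order $d^{p/2}$, for estimating $\theta$ at one point when $p\le2$. His class constrains the gradient in Euclidean norm, and for $p>1$ it is smaller than $\Theta$.

For $L^2$ approximation of periodic Sobolev classes, Kühn, Sickel and Ullrich (2014) found constants that decay as a power of $d$. The upper bound for $p=1$, $q=2$ is essentially that phenomenon. Bizeul and Klartag (2025) obtained the minimax $L^2$ rate for Lipschitz regression on the cube when $d^5\le n\le\exp(c\sqrt d\log d)$, a range disjoint from that of Theorem 2. Krieg (2019) determined the dependence on $d$ of noiseless uniform recovery for classes of even integer smoothness. The passage from order $j+2$ to order $j$ in Lemma 4 parallels his recursion. I know of no earlier determination of the dependence on $q$ and $d$ together, or of the dependence on $d$ for derivatives under integrated loss.

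Section 2 contains the lower bounds. Stone's disjoint bumps on a grid are replaced by bumps on random cells, whose plateaus occupy a fraction $e^{-O(\bar q)}$ of the space in every dimension. Section 3 contains the upper bounds. They rest on an inequality showing that a smooth function is small in $L^q$ if it is very small after smoothing. The estimators are not meant to be computationally efficient.

Three questions remain.

**QUESTION 1.** Can the factor $R$ in (1.2) be removed?

**QUESTION 2.** Does Theorem 2 hold when $f$ is unknown? The answer may depend on whether $m=0$.

**QUESTION 3.** What are the optimal rates for $p>1$ when $n$ is subexponential in $d$?

## 2. Lower rates of convergence

The reduction to independent signs follows Section 2 of Stone (1982).

Let $g_v$ be finitely many smooth functions on $U$ with disjoint supports and $|g_v|\le H\le1/K_1$. Suppose that $\theta=\sum\tau_vg_v$ belongs to $\Theta$ for all signs $\tau_v$. Let $E_v\subset C$ be a subset of the support of $g_v$ on which $|Qg_v|\ge b$, and let $N_v$ be the number of design points in that support. Given $\hat T_n$, say that $v$ is *missed* if $|\hat T_n-T(\theta)|\ge b$ on at least half of $E_v$, in measure.

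**LEMMA 1.** *Let the signs be independent and uniform. Conditionally on the design, there are independent Bernoulli variables $I_v$ with means $\frac14\exp(-4K_1H^2N_v)$ such that $v$ is missed whenever $I_v=1$.*

**PROOF.** The responses in the support of $g_v$ have one of two distributions, according to $\tau_v$. Their divergence is at most $4K_1H^2N_v$. Two distributions with divergence $D$ have overlap $\int\min(dP,dP')\ge\frac12e^{-D}$ (Tsybakov, 2009, Lemma 2.6). Hence these responses can be generated by first tossing a coin with success probability $\frac12\exp(-4K_1H^2N_v)$ and, on success, drawing from a distribution that does not involve $\tau_v$.

Given all the coins and all the data, the signs belonging to successful coins are independent and uniform. At each point of $E_v$, at least one of $\pm Qg_v$ is at distance $b$ or more from $\hat T_n$. So there is a sign $\tau_v'$, determined by the data, such that $v$ is missed if $\tau_v=\tau_v'$. Let $I_v$ indicate that the coin succeeds and $\tau_v=\tau_v'$. ∎

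Suppose now that $\sum|E_v|\ge\mu$ and that every support has measure at most $V$. Since $\sum N_v\le n$, the sets $E_v$ with $N_v>2nV/\mu$ have total measure at most $\mu/2$. For the other $v$, $EI_v\ge\varpi$, where

$$\varpi=\tfrac14\exp(-8K_1nH^2V/\mu).$$

The sum $\sum|E_v|I_v$ has mean at least $\mu\varpi/2$ and variance at most $V$ times its mean. By Chebyshev's inequality, for every design and every estimator,

$$\sup_\Theta P_\theta\Big(\big|\{x\in C:|\hat T_n-T(\theta)|\ge b\}\big|\ge\frac{\mu\varpi}8\Big)\ge1-\frac{8V}{\mu\varpi}.\tag{2.1}$$

Call a function $g$ *$(\delta,w)$-regular* if

$$|D^\alpha g|\le K\delta^{-[\alpha]}\quad(1\le[\alpha]\le k),\qquad|\nabla D^\alpha g|\le K\delta^{-[\alpha]}w^{-1}\quad(0\le[\alpha]\le k).$$

By the chain and product rules, regularity is preserved by composition with a fixed function having bounded derivatives, and by products of two bounded functions. If $|g|\le1$ and $g$ is regular on a convex set, then for $[\alpha]=k$

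$$|D^\alpha g(x)-D^\alpha g(x')|\le K\delta^{-k}\min(1,|x-x'|/w)\le K\delta^{-k}w^{-\beta}|x-x'|^\beta.\tag{2.2}$$

The next lemma supplies the bumps. It combines ideas from three places: random partitions with well padded cells (Lee and Naor, 2005; Kindler et al., 2008), random configurations of bounded multiplicity (Erdős and Rogers, 1962), and smooth approximation of a maximum (Bentkus, 1990).

**LEMMA 2.** *Let $1\le a\le d$ and $\ell>0$, and put $\Lambda=\min\{a,\log(3d/a)\}$. There are a number $t\in[a/(3\Lambda),a]$ and finitely many smooth functions $f_v:\mathbb R^d\to[0,1]$ with the following properties.*

*(i) Their supports are disjoint, and each has measure at most $(K\ell)^d$.*

*(ii) The interiors of the sets $\{f_v=1\}$ cover a part of $C$ of measure at least $\frac12e^{-6a}$.*

*(iii) They are $(\delta\ell,w\ell)$-regular, where $(\delta,w)=(\sqrt t,\,a/\sqrt d)$ in the standard cases and $(\delta,w)=(a,\,\min(1,t/\sqrt d))$ in the exceptional case.*

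**PROOF.** Work in the variable $z=x/\ell$. Put

$$L=\lceil(d/a)\log(3d/a)\rceil\ge2,\qquad t=\max\{1,\,a/(1+\log L)\}.$$

Since $1+\log L\le3\log(3d/a)$, the number $t$ lies in the stated range. Let $A=\sqrt t$ in the standard cases and $A=1$ in the exceptional case. Define

$$\rho(y)=A^2\big(\sqrt{1+y^2/A^2}-1\big),\qquad S(z)=\sum_{i=1}^d\rho(z_i),\qquad B(s)=\{S\le s\}.$$

The function $\rho$ is even and convex, and

$$\rho(0)=0,\qquad\rho(y)\ge|y|-1,\qquad\rho'^2\le2\rho,\qquad|\rho^{(j)}|\le KA^{2-j}\quad(1\le j\le k+1).$$

Consequently

$$|B(2d)|\le e^{2d}(2e)^d,\qquad|B(s')|\le(s'/s)^d|B(s)|\quad(s'\ge s>0).\tag{2.3}$$

*The centers.* Take a Poisson process on $\mathbb R^d$ of intensity $e^{-4a}/|B(2d)|$. If $t>1$, put $B=B(2d+a)$ and delete each point $y$ for which some point of $y+B$ lies in $y'+B$ for $L$ or more other points $y'$. After this deletion, no point of space lies in more than $L$ of the sets $y+B$.

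To bound the probability of deletion, cover the symmetric convex body $B$ by at most $(3d/a)^d\le e^{aL}$ translates of $(a/d)B$. If $y$ is deleted, one of the corresponding translates of $(1+a/d)B$ contains $L$ other points. By (2.3), the expected number of points in such a translate is at most $e^{-4a}e^ae^{a/2}\le e^{-2a}$. So a given point is deleted with probability at most $e^{aL}e^{-2aL}\le e^{-2}$.

If $t=1$, delete nothing. In either case, keep only the finitely many remaining points $y_v$ for which $y_v+B(2d)$ meets $C/\ell$.

*The functions.* Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and equal to $1$ on $[1,\infty)$. Put $Z_v(z)=\{S(z-y_v)-2d\}/t$ and

$$F_v=\begin{cases}e^{-Z_v},&t=1,\\ e^{-Z_v}\{1-\varphi(Z_v-\log L)\},&t>1.\end{cases}$$

When $t>1$, $F_v$ vanishes outside $y_v+B$. Define

$$\Delta_v=-t\Big\{Z_v+\log\Big(1+\sum_{v'\ne v}F_{v'}\Big)\Big\},\qquad f_v=\varphi(\Delta_v/a).$$

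If $\Delta_v>0$, then $Z_v<0$ and $F_v=e^{-Z_v}>1+\sum_{v'\ne v}F_{v'}$. This can hold for only one $v$, and only on $y_v+B(2d)$. With (2.3), this proves (i).

*Regularity.* The mixed derivatives of $S$ vanish. Also $|\nabla S|\le\sqrt{6d}$ on $B(3d)$, and $|\nabla S|\le\sqrt d$ everywhere if $A=1$. Since $t\le d$, it follows that $Z_v$ is $(\delta_1,w_1)$-regular on the support of $F_v$. Here $(\delta_1,w_1)=(\sqrt t,t/\sqrt d)$ in the standard cases and $(\delta_1,w_1)=(t,\min(1,t/\sqrt d))$ in the exceptional case.

Regarded as a function of $Z_v$, $F_v$ has derivatives up to order $k+1$ bounded by $KF_v$ if $t=1$. If $t>1$, they are bounded by $K(F_v+L^{-1}1_{y_v+B})$. At most $L$ of these indicators are nonzero at any point. Thus $F=1+\sum_{v'\ne v}F_{v'}$ satisfies

$$|D^\alpha F|\le K\delta_1^{-[\alpha]}F,\qquad|\nabla D^\alpha F|\le K\delta_1^{-[\alpha]}w_1^{-1}F,\qquad[\alpha]\le k.$$

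Therefore $\log F$ is $(\delta_1,w_1)$-regular. On the support of $f_v$, the function $\Delta_v/a$ is $t/a$ times a $(\delta_1,w_1)$-regular function. Absorb the factor $t/a\le1$ into $w_1$ in the standard cases, and into $\delta_1$ in the exceptional case, where $k=1$. This proves (iii).

*The plateaus.* Fix $z\in C/\ell$. Suppose that the process has a point $y_v$ with $S(z-y_v)\le2d-3a/2$. By (2.3), the expected number of such points is at least $e^{-4a}(1-3a/4d)^d\ge e^{-6a}$. By the Mecke formula, given such a point, the others again form the same Poisson process. I claim that, with conditional probability at least $\frac12$, the point $y_v$ is kept and $\sum_{v'\ne v}F_{v'}(z)<\frac12$, the sum being zero if $t>1$.

If $t>1$, deletion has probability at most $e^{-2}$, and the probability of another point in $z+B$ is at most $e^{-7a/2}$. If $t=1$, the probability of another point in $z+B(2d)$ is at most $e^{-4a}$. By (2.3), the points outside that set contribute to the sum an expected amount at most

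$$e^{-4a}\int_0^\infty e^{-s}(e^{s/2}-1)\,ds=e^{-4a}.$$

Markov's inequality completes the proof of the claim.

On the event in the claim, $\Delta_v(z)>a$. The open sets $\{\Delta_v>a\}$ are disjoint, so $z$ lies in their union with probability at least $\frac12e^{-6a}$. By Fubini's theorem, some realization satisfies (ii). ∎

**Proof of (1.2).** Apply Lemma 2 with $a=\bar q$ and $\ell=c_0(q_n/n)^\gamma$, where $c_0$ is small. Observe that $w\le K\delta$. In the standard cases this follows from $w^2/\delta^2\le3(a/d)\log(3d/a)$.

Choose $\xi_0\in[-1,1]^{d_0}$ at which the principal symbol of $Q$ does not vanish. The polynomial $s\mapsto Q(is\xi_0/\delta\ell)$ has degree $m$, and its leading coefficient has modulus $c(\delta\ell)^{-m}$. Hence $|Q(i\xi/\delta\ell)|\ge c(\delta\ell)^{-m}$ for some $\xi=s\xi_0$ with $|s|\le1$. Put

$$g_v(x)=Hf_v(x)\cos\Big(\frac{\xi\cdot x}{\delta\ell}+\phi\Big),\qquad H=c(\delta\ell)^k(w\ell)^\beta.\tag{2.4}$$

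The cosine is $(\delta\ell,w\ell)$-regular, because $|\xi|\le\sqrt{d_0}$ and $w\le K\delta$. By (2.2) and the disjointness of the supports, every sum $\sum\pm g_v$ satisfies (1.1) on $\mathbb R^d$. Also $H\le\min(1,1/K_1)$ for large $n$.

In the interior of $\{f_v=1\}$, $Qg_v$ is a sinusoid of amplitude at least $cH(\delta\ell)^{-m}$. So for one of the phases $\phi=0$ and $\phi=\pi/2$, there are sets $E_v$ as above with

$$\mu=\tfrac14e^{-6a},\qquad V=(K\ell)^d,\qquad b=c\,\delta^{k-m}w^\beta\ell^{p-m}\ge cR^{-1}\kappa\psi_n.$$

Since $H\le Kd^p\ell^p$ and $a\le d$,

$$8K_1nH^2V/\mu\le K^dn\ell^{2p+d}=K^dc_0^{2p+d}q_n\le\frac{q_n}{2(2p+1)},$$

provided $c_0$ is small enough. The choice of $c_0$ does not depend on $d$ or $q$. Using $a\le q$, $q_n\le q$ and $d\gamma\ge1/(2p+1)$, and reducing $c_0$ if necessary, we get

$$(\mu\varpi/8)^{1/q}\ge c,\qquad\frac{8V}{\mu\varpi}\le K\Big(\frac{\log n}{\sqrt n}\Big)^{1/(2p+1)}.\tag{2.5}$$

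Now (1.2) follows from (2.1). When $q=1$, the set in (2.1) has measure at least $c$. This gives the assertion for $q<1$. ∎

**Lower bounds in Theorem 2.** The bound (2.5) is uniform in $d$ and $q$. The argument above needed $n$ large in relation to $d$ only to make $H$ small.

In case (a), use the construction for $q=1$. Then $H\le c$, and the error is at least $cd^{-\beta/2}n^{-r}$ on a set of measure at least $c$.

In case (c), replace $\delta$ by $w$ in (2.4). This is allowed because $w\le K\delta$. Then $w\ell=c_0b_n^{1/\beta}\le c_0$, so $H=c(w\ell)^p$ is small, and $b=c(w\ell)^\beta\ge cb_n$.

In case (b), the bumps are placed along edges of the cube. Put $\ell=c_0(n^{-1}\log n)^\gamma$ and $\delta=d\ell\le c_0\le\frac14$. Let $\varphi_0:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. On the cube, consider the functions

$$\varphi_0\Big(\frac{x_1}\delta-j+\frac12\Big)\,\varphi_0\Big(\frac{x_2+\dots+x_d}\delta\Big),\qquad1\le j\le\lfloor1/\delta\rfloor,$$

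and their images under the reflections $x_i\mapsto1-x_i$, $i\ge2$. These are $M=2^{d-1}\lfloor1/\delta\rfloor$ functions with disjoint supports. Each support has measure at most $\delta^d/(d-1)!\le V=(2e\ell)^d$, and each function is $(\delta,\delta/\sqrt d)$-regular.

Multiply each by a cosine of scale $\delta$, as in (2.4), and by $H=cd^{-\beta/2}\delta^p$. This gives functions $g_v$, and sets $E_v$ of positive measure, with $b=cH\delta^{-m}\ge cb_n$.

Put $N=1+nK_3^dV$. The count $\sum N_v$ is binomial with mean at most $MN$. So with probability at least $1-1/M$, at least half of the $N_v$ are at most $4N$. For small $c_0$,

$$16K_1H^2N\le K+K^dc_0^{2p+d}\log n\le K+\tfrac12\gamma\log n.$$

By Lemma 1, the probability that no $v$ is missed is at most $1/M+\exp(-cMn^{-\gamma/2})$. Finally,

$$Mn^{-\gamma/2}\ge c\,2^dd^{-1}(\sqrt n/\log n)^\gamma,$$

which tends to infinity with $n$, uniformly in $d$. ∎

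## 3. Achievability

It suffices to treat $q\ge2$. Write $q_0$ for the given value of $q$. From here on $q$ ranges over the chain

$$\mathcal Q=\{q_0,2q_0,4q_0,\dots,s\},$$

where $s$ is the first term that is at least $d$. As before $\bar q=\min(q,d)$, while $q_n$ and $\psi_n$ continue to refer to $q_0$. Let $\ell>0$, and let $Z$ be a standard normal vector in $\mathbb R^d$. Two settings are treated together.

In the *cube setting* (Theorem 2), norms are taken on $[0,1]^d$. Put $G_\tau v(x)=E\bar v(x+\ell\sqrt\tau Z)$, where $\bar v$ is the extension of $v$ that is even and of period $2$ in each variable.

In the *open setting* (Theorem 1), choose a bounded open set $U_0\supset C$ with closure in $U$ and $|U_0|\le2$. Norms are now taken on $\mathbb R^d$ with respect to $dx/2$, so that $U_0$ has mass at most one. Put $G_\tau v(x)=Ev(x+\ell\sqrt\tau Z)$. Also let $\Gamma_\tau$ be convolution with the symmetric variance-gamma law whose characteristic function is $\prod_i(1+\ell^2\xi_i^2)^{-2\tau}$.

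Each of $G_\tau$ and $\Gamma_\tau$ is a semigroup of positive self-adjoint operators on $L^2$, and a contraction on every $L^q$. Put

$$\|v\|_*=\max(\|v\|_2,\|v\|_s),\qquad\eta=2^{-p-1},\qquad\varepsilon_\alpha=\eta^{2d}\ell^{p-[\alpha]}.$$

The first lemma is related to Bohr's inequality and to the heat smoothing estimates of Mendel and Naor (2014). It transfers information from $L^2$ to $L^q$ at a cost that is only exponential in $d$. Such a cost is absorbed by a constant factor in the bandwidth.

**LEMMA 3.** *Let $S_\tau$ be $G_\tau$ or $\Gamma_\tau$. Let $v$ be bounded and, in the open setting, supported in $U_0$. Suppose that, for some $B>0$ and $0\le\nu\le p$,*

$$\|v-S_{\bar q/d}v\|_q\le B\bar q^{\,\nu}\quad(q\in\mathcal Q),\qquad\|S_1v\|_*\le\eta^dB.$$

*Then $\|v\|_q\le4B\bar q^{\,\nu}$ for $q\in\mathcal Q$.*

**PROOF.** Let $q\in\mathcal Q$ with $q<d$, and put $\tau=q/d$ and $\vartheta=1/(q-1)$. The spectral theorem gives $\|S_\tau v\|_2\le\|v\|_2^{1-\tau}\|S_1v\|_2^\tau$. Hölder's inequality gives $\|S_\tau v\|_q\le\|S_\tau v\|_2^\vartheta\|v\|_{2q}^{1-\vartheta}$. Since $\|S_1v\|_2\le\|v\|_2\le\|v\|_{2q}$ and $\tau\vartheta\ge1/d$,

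$$\|S_\tau v\|_q\le\|v\|_{2q}^{1-1/d}\|S_1v\|_2^{1/d}\le\eta\|v\|_{2q}+\eta^{-d}\|S_1v\|_2\le\eta\|v\|_{2q}+B.$$

For $q=s$, $\|S_{\bar q/d}v\|_q=\|S_1v\|_s\le B$. So $M=\max_{\mathcal Q}\|v\|_q/\bar q^{\,\nu}$ satisfies $M\le2B+\eta2^\nu M\le2B+M/2$. ∎

Let $\kappa_j$ denote $\kappa$ with $m$ replaced by $j$.

**LEMMA 4.** *Let $u$ be $k$ times continuously differentiable, with derivatives of order $k$ satisfying (1.1) with constant $3$. In the open setting, suppose that this holds on $\mathbb R^d$ and that the support of $u$ is at distance more than $\ell\sqrt d$ from the complement of $U_0$. Suppose that*

$$\|G_1D^\alpha u\|_*\le\varepsilon_\alpha,\qquad[\alpha]\le k,\tag{3.1}$$

*and, in the open setting with $k=1$, that $\|\Gamma_1u\|_*\le\varepsilon_0$. Then for $q\in\mathcal Q$ and $[\alpha]=j\le k$,*

$$\|D^\alpha u\|_q\le Kd^{-\beta/2}(\bar q\ell)^{p-j}.\tag{3.2}$$

*In the open setting, moreover,*

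$$\|D^\alpha u\|_q\le K\kappa_j\ell^{p-j}.\tag{3.3}$$

**PROOF.** Put $\tau=\bar q/d$ and $w=\bar q\ell/\sqrt d$. In each use of Lemma 3 below, $B\ge d^{-1/2}\ell^{p-j}$. Its second hypothesis then follows from the assumptions, because $\eta^d\le d^{-1/2}$.

Let $v$ be Lipschitz. Integrate $\nabla v\cdot Z$ along the segment from $x$ to $x+\ell\sqrt\tau Z$, and use translation invariance of the measure. In the cube setting, do this for $\bar v$ on the torus. Since $(E|y\cdot Z|^q)^{1/q}\le\sqrt q\,|y|$,

$$\|v-G_\tau v\|_q\le\ell\sqrt{\tau q}\,\big\||\nabla v|\big\|_q.$$

Minkowski's inequality and $E|Z|\le\sqrt d$ give the same bound with $\sqrt d$ in place of $\sqrt q$. Hence

$$\|v-G_\tau v\|_q\le w\,\big\||\nabla v|\big\|_q\le\bar q\ell\max_i\|\partial_iv\|_q,\tag{3.4}$$

where the last step uses $q\ge2$.

Let $v=D^\alpha u$ with $[\alpha]=k$, and put $v_w(x)=\inf_y\{v(y)+3w^{\beta-1}|x-y|\}$. This function has Lipschitz constant $3w^{\beta-1}$ and satisfies $0\le v-v_w\le3w^\beta$. In the open setting it vanishes at distance more than $w$ from the support of $v$, and so outside $U_0$. By (3.4), $\|v-G_\tau v\|_q\le9w^\beta$. Lemma 3 now gives (3.2) and (3.3) for $j=k$. Downward induction on $j$, using (3.4) and Lemma 3, gives (3.2) in general.

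For the rest of the proof, consider the open setting. If $v$ is a derivative of $u$ of order at most $k-2$, the heat equation gives

$$\|v-G_\tau v\|_q\le\tfrac12\tau\ell^2\Big\|\sum_i\partial_i^2v\Big\|_q\le\bar q\ell^2\max_i\|\partial_i^2v\|_q.$$

For $k\ge2$, Lemma 3 therefore carries (3.3) from order $j+2$ to order $j$. In particular, (3.3) holds for order $k-2$. Taylor's formula in one variable gives

$$\|\partial_iv\|_q\le2\delta^{-1}\|v\|_q+\delta\|\partial_i^2v\|_q,\qquad\delta>0.$$

Taking $v$ of order $k-2$ and $\delta=\sqrt{\bar q}\,\ell$ proves (3.3) for order $k-1$. All lower orders follow in steps of two.

There remains the case $k=1$, $j=0$. The generator of $\Gamma_\tau$ is

$$\mathcal Au=2\sum_{i=1}^d\int_0^\infty\{u(\cdot+ye_i)+u(\cdot-ye_i)-2u\}\,e^{-y/\ell}\,\frac{dy}y.$$

The second difference is bounded by $Ky^p$ and is supported on a set of mass at most $3$. Thus $\|\mathcal Au\|_q\le Kd\ell^p$, and $\|u-\Gamma_\tau u\|_q\le\tau\|\mathcal Au\|_q\le K\bar q\ell^p$. By Lemma 3, $\|u\|_q\le K\bar q\ell^p$. The smaller of this bound and (3.2) is (3.3). ∎

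**The estimator.** Put $\ell=K_0(q_n/n)^\gamma$, where $K_0\ge3$ is a large constant chosen below. In every case of the two theorems, $\ell\le1$ for large $n$, uniformly where uniformity is asserted, provided $K_4\ge K_0^{4p+2}$. In the open setting, let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ near $C$, and compactly supported in $U_0$. In the cube setting, let $\chi=1$.

Statistics $\hat U_\alpha$ will be constructed such that, with probability tending to one uniformly,

$$\|\hat U_\alpha-G_1D^\alpha(\chi\theta)\|_*\le\varepsilon_\alpha/4,\qquad[\alpha]\le k.\tag{3.5}$$

In the open setting with $k=1$ there is one more statistic, which estimates $\Gamma_1(\chi\theta)$ to within $\varepsilon_0/4$. It is treated exactly as $\hat U_0$ is, and is understood to be included in (3.5).

Fix a sequence in $\Theta$ that is dense for the $C^k$ norm on the cube, or on the closure of $U_0$. Let $\hat\theta_n$ be its first member that satisfies the inequalities (3.5) with $\varepsilon_\alpha/2$ in place of $\varepsilon_\alpha/4$. If there is none, let $\hat\theta_n=0$. Put $\hat T_n=Q\hat\theta_n$. On the event (3.5) such a member exists, and $u=\chi(\hat\theta_n-\theta)$ satisfies (3.1) and its analogue for $\Gamma_1$.

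In the cube setting Lemma 4 applies at once. The terms of $Q$ of order $m$ contribute at most $Kb_n$, by (3.2). Terms of lower order carry additional powers of $\bar q\ell$. That quantity is bounded in cases (a) and (b), and there are no such terms in case (c). So the upper bounds in Theorem 2 follow from (3.5).

In the open setting $d$ is fixed, and the Hölder constant of $u$ must be checked. The functions $\hat\theta_n-\theta$ lie in a relatively compact subset of $C^k$ on the closure of $U_0$. By equicontinuity and (3.1), $\|u\|_2\to0$ uniformly. Any limit of the functions $\hat\theta_n-\theta$ therefore vanishes on $\{\chi>0\}$. So their derivatives up to order $k$ tend to zero uniformly on the support of $\chi$. By Leibniz's rule, the derivatives of $u$ of order $k$ have Hölder constant $2+o(1)$ on $\mathbb R^d$.

Lemma 4 thus applies for large $n$. The terms of $Q$ of order less than $m$ are negligible, and (3.3) gives (1.3). It remains to construct the $\hat U_\alpha$ and prove (3.5).

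**The statistics in the cube setting.** Let $\zeta$ be the reciprocal of an integer, with $\frac12K_5^{-d}\ell\le\zeta\le K_5^{-d}\ell$. Consider the variables, at most $k$ in number, that occur in $D^\alpha$. In these variables alone, project orthogonally onto piecewise polynomials of degree $k$ on the grid of mesh $\zeta$, and then apply $D^\alpha$ cell by cell. Call the resulting operator $R_\alpha$; for $\alpha=0$ it is the identity.

By scaling, $R_\alpha$ and its adjoint have norm at most $K\zeta^{-[\alpha]}$ on $L^1$ and on $L^\infty$. By Taylor's formula,

$$|R_\alpha\theta-D^\alpha\theta|\le K\zeta^{p-[\alpha]}\le\varepsilon_\alpha/8,$$

if $K_5$ is large. The choice of $K_5$ does not involve $K_0$.

The kernel $g(x,y)$ of $G_{1/2}$ is bounded by $(3/\ell)^d\le n$. Put $F_x=R_\alpha^*g(x,\cdot)$ and

$$U_\alpha'(x)=\frac1n\sum_{i=1}^n\frac{Y_iF_x(X_i)}{f(X_i)},\qquad\hat U_\alpha=G_{1/2}U_\alpha',\qquad W_\alpha=U_\alpha'-EU_\alpha'.$$

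Then $E\hat U_\alpha=G_1R_\alpha\theta$, so the bias is at most $\varepsilon_\alpha/8$. Also

$$\|F_x\|_1\le K\zeta^{-[\alpha]},\qquad\|F_x\|_\infty\le K\zeta^{-[\alpha]}(3/\ell)^d.$$

By Conditions 2 and 4, $W_\alpha(x)$ is a sum of independent centered variables $\xi_i$ satisfying

$$\sum_iE|\xi_i|^j\le j!\,\sigma^2\omega^{j-2}\quad(j\ge2),\qquad\sigma=\frac{K^d\ell^{-[\alpha]}}{(n\ell^d)^{1/2}},\qquad\omega=\frac{K^d\ell^{-[\alpha]}}{n\ell^d}.\tag{3.6}$$

**The statistics in the open setting.** Condition on a design for which the event in Condition 3 occurs. The following preliminary fit is a version of Stone's weighted local polynomial regression.

Partition $\mathbb R^d$ into small cubes of side $n^{-\lambda}$, and group these into large cubes of $J^d$ small ones. Give each design point the weight $n^{-\lambda d}/N$, where $N$ is the number of points in its small cube. Let $\langle\cdot,\cdot\rangle_n$ be the corresponding inner product. If $J=J(d,k)$ is large enough, then $\langle P,P\rangle_n\ge\frac12\int P^2\,dx$ on each large cube in $U$, for every polynomial $P$ of degree at most $k$, wherever the points lie in their small cubes.

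On each large cube meeting the support of $\chi$, let $\tilde\theta$ be the weighted least squares polynomial of degree at most $k$. Its bias is $O(n^{-\lambda p})=o(\ell^p)$, uniformly.

For a bounded function $F$ supported in the support of $\chi$, let $P_F$ be the piecewise polynomial such that $\langle P_F,P\rangle_n=\int FP\,dx$ for all piecewise polynomials $P$. Then $\langle P_F,P_F\rangle_n\le2\int F^2dx$, cube by cube. Moreover $\int F\tilde\theta\,dx=\langle P_F,Y\rangle_n=\sum w_iY_i$, where

$$\sum_iw_i^2\le\frac{2K_3^d}n\int F^2\,dx,\qquad|w_i|\le\frac{O(1)}n\sup|F|.\tag{3.7}$$

The supremum is over the large cube containing $X_i$, and the constant in $O(1)$ may depend on $d$. Put

$$U_\alpha'=D^\alpha G_{1/2}(\chi\tilde\theta),\qquad\hat U_\alpha=G_{1/2}U_\alpha',\qquad W_\alpha=U_\alpha'-EU_\alpha',$$

and use $\Gamma_{1/2}$ in place of $G_{1/2}$ for the additional statistic.

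The kernels of $D^\alpha G_{1/2}$ and $\Gamma_{1/2}$ have $L^1$, $L^2$ and $L^\infty$ norms at most $K\ell^{-[\alpha]}$, $K\ell^{-[\alpha]-d/2}$ and $K\ell^{-[\alpha]-d}$ respectively. Hence the bias of $\hat U_\alpha$ is $o(\varepsilon_\alpha)$. By (3.7), the bound (3.6) holds again, except that the constant in $\omega$ may depend arbitrarily on $d$. Outside $U_0$ the weights are exponentially small in $\operatorname{dist}(x,\operatorname{supp}\chi)/\ell$. That region contributes $o(\varepsilon_\alpha)$ to each of the norms below, with probability tending to one, and will be ignored.

**Proof of (3.5).** Put $s_0=\min(s,\log n)$, so that $s_0\le2dq_n$. The kernels of $G_{1/2}$ and $\Gamma_{1/2}$ are bounded by $n$. Hölder's inequality therefore gives

$$\|\hat U_\alpha-E\hat U_\alpha\|_*\le e\,\|W_\alpha\|_{s_0}.$$

It suffices to show that $\|W_\alpha\|_{s_0}\le\varepsilon_\alpha/32$ for all $\alpha$, with probability tending to one.

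Under (3.6), Bernstein's inequality yields

$$(E|W_\alpha(x)|^j)^{1/j}\le K(\sigma\sqrt j+\omega j),\qquad j\ge2$$

(Boucheron, Lugosi and Massart, 2013, Theorems 2.3 and 2.10). Now $n\ell^d=K_0^{2p+d}q_n\ell^{-2p}$. Hence

$$\sigma\sqrt{s_0}\le K^dK_0^{-d/2}\ell^{p-[\alpha]},\qquad\omega s_0\le K^dK_0^{-d}\ell^{2p-[\alpha]}.$$

In the open setting the second bound is replaced by $O(\ell^{2p-[\alpha]})=o(\varepsilon_\alpha)$. So $K_0$ can be chosen, independently of $d$ and $q_0$, to make

$$\big(E\|W_\alpha\|_{s_0}^{s_0}\big)^{1/s_0}\le2^{-kd-10}\varepsilon_\alpha.\tag{3.8}$$

There are at most $2^{kd+1}$ statistics. By Markov's inequality, the probability that $\|W_\alpha\|_{s_0}>\varepsilon_\alpha/32$ for one of them is at most $2^{-s_0}$.

To finish, take any sequence of admissible problems and regression functions with $n\to\infty$. The bound just obtained settles every subsequence along which $s_0\to\infty$. Along any other, we may pass to a further subsequence on which $d$ is fixed and $s_0$ converges to a finite limit. Then $q_n$ is bounded and $\ell\to0$.

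Fix $x\ne x'$ and consider the pair $(W_\alpha(x),W_\alpha(x'))/\varepsilon_\alpha$. All its moments are bounded, and it satisfies Lyapunov's condition because $\omega/\varepsilon_\alpha\to0$. Its covariance tends to zero, because the weights belonging to $x$ and to $x'$ are exponentially small outside disjoint neighborhoods of those points. In the cube setting, centering adds to the covariance only $O(\zeta^{-2[\alpha]}/n)=o(\varepsilon_\alpha^2)$.

Every limit law of the pair therefore has independent normal components, possibly degenerate. By uniform integrability,

$$\operatorname{Cov}\big(|W_\alpha(x)/\varepsilon_\alpha|^{s_0},\,|W_\alpha(x')/\varepsilon_\alpha|^{s_0}\big)\to0.$$

Dominated convergence shows that $\|W_\alpha/\varepsilon_\alpha\|_{s_0}^{s_0}$ has variance tending to zero. With (3.8), Chebyshev's inequality gives $P(\|W_\alpha\|_{s_0}>\varepsilon_\alpha/32)\to0$. This proves (3.5), and with it Theorems 1 and 2. ∎
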